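# Logarithmic Generalization Error of Overrealizable Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— In three-layer linear networks, Fukumizu found that the maximum likelihood estimator generalizes worse at the zero target than at a regular one. We show that convolution can reverse this comparison by an exponential margin. We study one-dimensional linear convolutional networks with one channel and stride one, trained on $N$ white Gaussian inputs with Gaussian noise of variance $\sigma^2$. For $D$ layers with filters of length two, the asymptotic error in units of $\sigma^2/N$ is $D+1$ at a regular target, but $3\log D+\Theta((\log\log D)^2)$ at zero. We obtain the corresponding formula for all filter lengths. We also prove a bound for every target when $N\ge10D$. It shows that, with filters of length two, the error reaches half the regular value only if $N$ times the signal-to-noise ratio is exponential in $D$.

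## I. INTRODUCTION

For a regular model with $S$ parameters, the generalization error of the *maximum likelihood estimator* (MLE) is asymptotically $\sigma^2S/N$. This can fail if the target is *overrealizable*, that is, if a smaller network already realizes it. Fukumizu ([1]) calculated the error of three-layer linear networks at the zero target and found it larger than the regular value. He also suggested that the regular formula may need very many data near such a target. Later work treated targets of any rank ([2]) and nonlinear hidden units ([3]), again finding more overfitting than in regular models. Errors below the regular value are known for Bayes estimation ([4]).

We ask how far the comparison in [1] extends to other linear networks, and take the linear convolutional network (LCN) as the model. For LCNs with one channel and stride one, under the Gaussian assumptions of Section II, we determine the error at the zero target up to a constant factor in its second term (Theorem 1). Among such networks with $S$ effective parameters, its least value is $(3+o(1))\sigma^2(\log S)/N$. We also find, up to constants, the minimax error for finite samples (Theorem 3).

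Kohn, Merkh, Montúfar and Trager ([5]) described these models as sets of polynomials with restrictions on their roots. The sets have full dimension, so it is easy to see that the asymptotic error at zero cannot exceed the regular value. The problem is its size. Statistical bounds for shallow LCNs ([6]) and covering bounds for general polynomial models ([7]) grow at least linearly with the number of parameters. Classical inequalities for real roots ([8]) show that the set of real-rooted polynomials is thin, but do not give the error. The nearest analogue that we know is isotonic regression, whose error at a constant target is a harmonic sum ([9]). That calculation concerns a convex polyhedral cone, and does not apply here.

Our main tool is an approximation theorem (Theorem 2). It says that, after removing a phase $\tau\theta+A\sin\theta$, the frequency response of a network with few non-real roots is essentially a polynomial of low degree on one interval. There are about $D$ distinguishable delays $\tau$ and $\sqrt D$ distinguishable values of $A$, which leads to $2\log D^{3/2}=3\log D$. This phase is a signed analogue of the factor $z^j e^{az+b/z}$ in Edrei's theorem on totally positive sequences ([10]).

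## II. STATISTICAL PRELIMINARIES

### A. Linear convolutional networks (LCN)

A layer with filter $(w_0,\dots,w_{k-1})$ maps $(x_i)$ to $(\sum_j w_jx_{i+j})$. An LCN is a composition of such layers, with filter lengths $k_1,k_2,\ldots\ge2$. We identify a filter with the polynomial $\sum_jw_jz^j$, so that composition becomes multiplication. Put

$$D=\sum_l(k_l-1),\qquad m=\sum_l2\left\lfloor\frac{k_l-1}{2}\right\rfloor .$$

We assume $D\ge2$. If $p(z)=\sum_j a_jz^j$ is the product of the filters, the outputs for $\mathbf x\in\mathbb R^{M+D}$ are

$$f_i(\mathbf x;p)=\sum_{j=0}^Da_jx_{i+j}\qquad(1\le i\le M).$$

Distributing the real linear and quadratic factors of $p$ among the layers shows that the model is ([5])

$$\mathcal P=\{p\in\mathbb R[z]:\ \deg p\le D,\ p\text{ has at most }m\text{ non-real roots}\}\cup\{0\}.$$

Roots are counted with multiplicity. The set $\mathcal P$ is a closed symmetric cone in $\mathbb R^{D+1}$. If all filters have length two, then $D$ is the depth and $m=0$. We use the norm

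$$\|p\|^2=\sum_ja_j^2=\frac1\pi\int_0^\pi|p(e^{i\theta})|^2d\theta. \tag{1}$$

The data are $N$ independent pairs $(\mathbf x,\mathbf y)$, where $\mathbf x$ is standard normal and $\mathbf y$ is $\mathbf f(\mathbf x;p_0)$ plus independent $N(0,\sigma^2I_M)$ noise. The target $p_0$ belongs to $\mathcal P$. The MLE $\hat p$ is any measurable global minimizer over $\mathcal P$ of the sum of squared errors. Its generalization error is

$$E_{gen}=E\|\mathbf f(\mathbf x;\hat p)-\mathbf f(\mathbf x;p_0)\|^2=M\,E\|\hat p-p_0\|^2,$$

where $\mathbf x$ is a new input. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Generalization error – regular cases –

Let $N\ge10D$ and $\varepsilon^2=\sigma^2/(NM)$. Let $\Sigma$ be the empirical second moment matrix of the $NM$ input windows $(x_i,\dots,x_{i+D})$. Its extreme eigenvalues satisfy

$$E\lambda_{\max}^4+E\lambda_{\min}^{-4}\le C. \tag{2}$$

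For $M=1$ this follows from the tail bounds for extreme singular values of Gaussian matrices ([11], Section 10 and Appendix A). In general $\Sigma$ is an average of $M$ such Wishart matrices, and both functions in (2) are convex.

The unconstrained least squares estimator is $p_0+\varepsilon\Sigma^{-1/2}Z$, where $Z\sim N(0,I_{D+1})$ is independent of $\Sigma$. Hence $v=(\hat p-p_0)/\varepsilon$ minimizes $\|\Sigma^{1/2}v-Z\|$ over $(\mathcal P-p_0)/\varepsilon$. Comparison with the point $0$ gives

$$\|\Sigma^{1/2}v\|^2\le2\langle Z,\Sigma^{1/2}v\rangle,\qquad\|v\|^2\le4\|Z\|^2/\lambda_{\min}. \tag{3}$$

Also $E_{gen}=(\sigma^2/N)E\|v\|^2$. The next statement is a form of Chernoff's tangent cone principle ([12]).

**Proposition 1.** *Suppose that $(\mathcal P-p_0)/\varepsilon$ converges as $\varepsilon\to0$, in the Painlevé–Kuratowski sense, to a closed cone $\mathcal C$. Then*

$$\lim_{N\to\infty}\frac N{\sigma^2}E_{gen}=E\left[\|Z\|^2-\operatorname{dist}(Z,\mathcal C)^2\right].$$

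*Proof.* Along any sequence on which $Z$ converges, $\Sigma\to I$ and $\varepsilon\to0$, the minimizers $v$ are bounded. Each limit point is a nearest point of $\mathcal C$ to the limit of $Z$. Every nearest point of a cone has squared norm $\|Z\|^2-\operatorname{dist}(Z,\mathcal C)^2$. Since $\Sigma\to I$ in probability, $\|v\|^2$ converges in law to this quantity. It is uniformly integrable by (2) and (3). ∎

We call an interior point of $\mathcal P$ a *regular target*. Almost all weights give one, because their product has degree $D$ and simple roots. For a regular target $\mathcal C=\mathbb R^{D+1}$, and

$$E_{gen}\sim\frac{\sigma^2}N(D+1). \tag{4}$$

### C. Targets realized by fewer layers

For nonzero overrealizable targets with simple roots, a local calculation suffices.

**Proposition 2.** *Let $m=0$, and let $p_0\ne0$ have degree $d\le D-2$ and simple real roots. Then $E_{gen}\sim(d+\frac52)\sigma^2/N$.*

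*Proof.* Let $\deg p_1\le d$ and $g=1+e_1z+\dots+e_{D-d}z^{D-d}$. At $(p_0,1)$, the map $(p_1,g)\mapsto p_1g$ has the invertible differential $\dot p_1+p_0\dot g$. It therefore gives local coordinates, in which $p_1g\in\mathcal P$ if and only if $g$ is real-rooted.

If $g=\prod(1+b_iz)$ with real $b_i$, then $e_1^2-2e_2=\sum b_i^2$. Thus $e_2\le e_1^2/2$, and $e_k=O(\|e\|^{3/2})$ for $k\ge3$ as $e\to0$ with $D$ fixed. Conversely, $1+e_1z+e_2z^2$ is real-rooted whenever $e_2\le0$. Hence

$$\mathcal C=\{\dot p_1+p_0(e_1z+e_2z^2):\ \deg\dot p_1\le d,\ e_2\le0\}.$$

This is a half-space of a space of dimension $d+3$, and Proposition 1 gives $d+2+\frac12$. ∎

At $p_0=0$ there is no such reduction, because $\mathcal C$ is the whole model. Proposition 1 gives

$$E_{gen}\sim\frac{\sigma^2}NG(D,m),\qquad G(D,m)=E\sup_{p\in\mathcal P,\ \|p\|=1}\langle Z,p\rangle^2 .$$

## III. GENERALIZATION ERROR FOR THE ZERO TARGET

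### A. General results

**Theorem 1.** *There is an absolute constant $D_0$ such that, for $D\ge D_0$ and every $m$, with $s=m+\lceil\log\log D\rceil$,*

$$c\,s\log\Big(2+\frac{\log D}s\Big)\ \le\ G(D,m)-3\log D\ \le\ C\,s\log\Big(2+\frac{\log D}s\Big).$$

*In particular, for filters of length two,*

$$G(D,0)=3\log D+\Theta\big((\log\log D)^2\big).$$

Thus $G(D,m)$ always has the order of $m+\log D$, and it is asymptotic to $3\log D$ if $m=o(\log D)$. The upper bound rests on the following deterministic result.

**Theorem 2.** *For every integer $s\ge\max(m,1)$ there is a family $\mathcal V_s$ of at most $CD^{3/2}\log D$ linear subspaces of $\mathbb R^{D+1}$, each of dimension at most $Cs$, such that*

$$\min_{V\in\mathcal V_s}\operatorname{dist}(p,V)\le e^{-s}\|p\|\qquad\text{for all }p\in\mathcal P .$$

### B. Three lemmas on polynomials

For real $a$, put

$$R_a(\zeta)=\sin\zeta-\sin a-(\zeta-a)\cos a .$$

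The first lemma controls one real factor near the unit circle. Its error is quadratic in a quantity $u$ that can be read from the modulus on the circle.

**Lemma 1.** *Let $0<\theta_0\le\pi/2$, $z_0=e^{i\theta_0}$, $r\in[-1,1]$ and $u=r/|1-rz_0|^2$. For either choice of sign there are real $\alpha,\beta$, with $|\alpha|\le C/\theta_0$ and $|\beta|\le C|u|/\theta_0$, such that*

$$\log\frac{|1-re^{\pm i\zeta}|}{|1-rz_0|}\le\operatorname{Re}\Phi(\zeta)+Cu^2\theta_0^2|\zeta-\theta_0|^2$$

*for all complex $|\zeta|\le64\theta_0$, where*

$$\Phi(\zeta)=i\alpha(\zeta-\theta_0)+i\beta R_{\theta_0}(\zeta)-u(\cos\zeta-\cos\theta_0).$$

*Proof.* The minus sign follows from the plus sign by replacing $\zeta$ with $\bar\zeta$ and changing the signs of $\alpha,\beta$. Put $\ell=|1-rz_0|=|z_0-r|$ and $\alpha=u(r-\cos\theta_0)$. Then $|\alpha|\le|u|\ell\le1/\ell\le1/\sin\theta_0$.

Suppose first that $\ell\le256\theta_0$, and take $\beta=-u$. With $z=e^{i\zeta}$, we have $(1-rz)/(1-rz_0)=1+w$, where

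$$w=-u(z-z_0)+ur(z/z_0-1)=\Phi(\zeta)+O(|ur||\zeta-\theta_0|^2).$$

Here $|ur|=u^2\ell^2$ and $|w|^2=u^2\ell^2|z-z_0|^2$. The claim follows from $\log|1+w|\le\operatorname{Re}w+|w|^2/2$.

Suppose next that $\ell>256\theta_0$. Since $\ell\le2$, the disc $|\zeta|\le64\theta_0$ has radius less than $1/2$. On it $|e^{i\zeta}-z_0|\le65\sqrt e\,\theta_0\le\ell/2$, so that $|1-re^{i\zeta}|\ge\ell/2$. Let $F$ be the analytic logarithm of $(1-re^{i\zeta})/(1-rz_0)$ with $F(\theta_0)=0$. Writing $y=re^{i\zeta}$, we calculate

$$F''=\frac y{(1-y)^2},\qquad F'''=\frac{iy(1+y)}{(1-y)^3},\qquad F''''+F''=-\frac{6y^2}{(1-y)^4}=O(u^2).$$

Variation of constants gives

$$F''(\zeta)=F''(0)\cos\zeta+F'''(0)\sin\zeta+O(u^2\theta_0^2).$$

Take $\beta=-r(1+r)/(1-r)^3$. Then $F'''(0)=-i\beta$ and $|\beta|\le16|u|/\ell\le|u|/\theta_0$. Moreover,

$$F''(0)-u=\frac{2r^2(1-\cos\theta_0)}{(1-r)^2\ell^2}=O(u^2\theta_0^2).$$

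Hence $(F-\Phi)''=O(u^2\theta_0^2)$ on the disc. Finally, $F(\theta_0)=\Phi(\theta_0)=0$ and $F'(\theta_0)=-iu(z_0-r)=\Phi'(\theta_0)$. Integrating twice completes the proof. ∎

The other two lemmas are standard in kind, and we include their short proofs.

**Lemma 2.** *Let $\deg q\le m$, let $I\subset[0,\pi]$ be an interval, and suppose that $|z-e^{i\theta}|\le\lambda|I|$ for all $\theta\in I$. Then*

$$|q(z)|^2\le\frac{(m+1)(\pi e\lambda)^{2m}}{|I|}\int_I|q(e^{i\theta})|^2d\theta.$$

*Proof.* Take nodes $\theta_0,\dots,\theta_m\in I$ with spacing $|I|/(m+1)$. By averaging over their position, we can arrange that $\sum_j|q(e^{i\theta_j})|^2\le(m+1)|I|^{-1}\int_I|q|^2$. Chords are at least $2/\pi$ times the corresponding arcs. The absolute values of the Lagrange basis polynomials at $z$ therefore sum to at most

$$\sum_{j=0}^m\frac{(\pi\lambda(m+1)/2)^m}{j!(m-j)!}=\frac{(\pi\lambda)^m(m+1)^m}{m!}\le(\pi e\lambda)^m.\qquad∎$$

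**Lemma 3.** *For every $k\ge0$, the real-rooted polynomials of degree at most $k$, with constants included, contain a closed ball of radius $4^{-k}$ about a unit vector.*

*Proof.* We may assume $k\ge1$. The Chebyshev polynomial $T_k$ satisfies $\|T_k\|\le(1+\sqrt2)^k$ by its recurrence. If $\deg g\le k$ and $\|g\|\le4^{-k}\|T_k\|$, then $|g|\le\sqrt{k+1}\,\|g\|<1$ on $[-1,1]$. Hence $T_k+g$ changes sign $k$ times. Divide by $\|T_k\|$. ∎

### C. Proof of Theorem 2

If $s\ge D$, the whole space suffices. Let $s<D$ and $\|p\|=1$. Write $p=qh$, where $\deg q\le m$ and

$$h(z)=a\,z^{j_0}\prod_i(1-r_iz^{\pm1}),\qquad r_i\in[-1,1],\quad0\le j_0\le D.$$

There are at most $D$ factors, each with its own sign in the exponent. Choose $a$ so that $\max_{|z|=1}|h(z)|=1$. With $x=\cos\theta$, the function

$$\varphi(x)=-\log|h(e^{i\theta})|^2=\text{const}-\sum_i\log(1+r_i^2-2r_ix)$$

is convex on $[-1,1]$ and has minimum zero.

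*Step 1: localization in frequency.* The sets $I_t=\{\theta\in[0,\pi]:\varphi(\cos\theta)\le t\}$ and $X_t=\cos I_t$ are intervals. Put $\rho_t=\max_{I_t}\sin\theta$. Concavity of the sine gives

$$\tfrac12\rho_t|I_t|\le|X_t|\le\rho_t|I_t|. \tag{5}$$

For $j\ge1$, convexity of $\varphi$ gives $|X_{js}|\le j|X_s|$. Hence

$$|I_{js}|\le2j|I_s|. \tag{6}$$

By Bernstein's inequality $|h'|\le D$ on the circle, so that $|I_s|\ge1/(3D)$.

Since $\int_{I_s}|q|^2\le\pi e^s$ and $m\le s$, Lemma 2 gives

$$|q(z)|^2\le(C\lambda)^{2s}/|I_s| \tag{7}$$

whenever $\lambda\ge1$ and $|z-e^{i\theta}|\le\lambda|I_s|$ on $I_s$. By (6) and (7), the integral of $|p|^2$ over $I_{(j+1)s}\setminus I_{js}$ is at most $(Cj^3e^{-j})^s$. We can therefore fix an absolute integer $\Lambda$ such that $I=I_{\Lambda s}$ satisfies

$$\frac1\pi\int_{[0,\pi]\setminus I}|p(e^{i\theta})|^2d\theta\le\tfrac14e^{-2s}. \tag{8}$$

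*Step 2: removal of the phase.* Put $\delta=|I|$ and $\rho=\rho_{\Lambda s}$, and write $X_{\Lambda s}=[x_0-b,x_0+b]$ with $x_0=\cos\theta_0$. We may assume $0<\theta_0\le\pi/2$, by using the isometry $p(z)\mapsto p(-z)$ and doubling the family.

Concavity of $\sqrt{1-x^2}$ gives $\sin\theta_0\ge\rho/2$, and the midpoint of $I$ shows that $\rho\ge\sin(\delta/2)\ge\delta/\pi$. Together with (5), these give

$$\delta\le2\pi\theta_0,\qquad b\ge\delta\theta_0/(2\pi). \tag{9}$$

With $u_i=r_i/|1-r_ie^{i\theta_0}|^2$, we have

$$\varphi(x)=\varphi(x_0)-\sum_i\log\big(1-2u_i(x-x_0)\big).$$

On $X_{\Lambda s}$ this convex function lies between $0$ and $\Lambda s$. Hence $|\varphi'(x_0)|\le\Lambda s/b$, and

$$4b^2\sum_iu_i^2\le\varphi(x_0+b)+\varphi(x_0-b)-2\varphi(x_0)\le2\Lambda s.$$

It follows that

$$\Big|\sum_iu_i\Big|\le\frac{Cs}{\delta\theta_0},\qquad\sum_iu_i^2\le\frac{Cs}{\delta^2\theta_0^2}. \tag{10}$$

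If $|\zeta-\theta_0|\le10\delta$, then $|\zeta|\le64\theta_0$ by (9), and $|\cos\zeta-\cos\theta_0|\le C\delta\theta_0$. Sum Lemma 1 over the factors of $h$, and use (10) and $|h(e^{i\theta_0})|\le1$. We obtain

$$|h(e^{i\zeta})e^{-i\psi(\zeta)}|\le e^{Cs}\qquad(|\zeta-\theta_0|\le10\delta), \tag{11}$$

where $\psi(\zeta)=\tau(\zeta-\theta_0)+AR_{\theta_0}(\zeta)$, $\tau=j_0+\sum\alpha_i$ and $A=\sum\beta_i$. Lemma 1, (10) and the Cauchy–Schwarz inequality give

$$|\tau|\le\frac{CD}{\theta_0},\qquad|A|\le\frac{C\sqrt{Ds}}{\delta\theta_0^2}. \tag{12}$$

*Step 3: counting the phases.* Let $\eta\in[\delta,2\delta)$ be an integer power of two, and put $k=\lceil\theta_0/\eta\rceil$ and $\theta_1=k\eta$. There are at most $C\log D$ possible values of $\eta$. Also $1\le k\le CD$ and $\theta_0\le\theta_1\le C\theta_0$.

Up to a real additive constant,

$$\psi(\zeta)=\tau'(\zeta-\theta_1)+AR_{\theta_1}(\zeta),\qquad\tau'=\tau+A(\cos\theta_1-\cos\theta_0).$$

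From (12) and $s<D$ we get

$$|\tau'|\le\frac{CD}{k\eta},\qquad|A|\le\frac{C\sqrt{Ds}}{k^2\eta^3}.$$

The disc $\Omega=\{|\zeta-\theta_1|\le4\eta\}$ lies in the disc of (11), and $|R_{\theta_1}|\le Ck\eta^3$ on it. Drop the additive constant, round $\tau'$ to a multiple of $s/\eta$, and round $A$ to a multiple of $s/(k\eta^3)$. The resulting phase $\hat\psi$ still satisfies (11) on $\Omega$, with a larger $C$. The number of possible triples $(\eta,k,\hat\psi)$ is at most

$$C\log D\sum_{k\le CD}\Big(1+\frac Dk\Big)\Big(1+\frac{\sqrt D}k\Big)\le CD^{3/2}\log D .$$

*Step 4: the subspaces.* By (6) and (7), $|q(e^{i\zeta})|\le e^{Cs}\delta^{-1/2}$ on $\Omega$. The entire function $p(e^{i\zeta})e^{-i\hat\psi(\zeta)}$ thus satisfies a bound of the same form. By Cauchy's estimate, its Taylor polynomial of degree $n$ at $\theta_1$ has error at most $2^{-n}e^{Cs}\delta^{-1/2}$ on

$$J=[\theta_1-2\eta,\theta_1+2\eta]\cap[0,\pi].$$

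We have $I\subset J$ and $|J|\le8\delta$. Take $n=C's$ with a large absolute integer $C'$. Together with (8), this shows that $p(e^{i\theta})$ is within $e^{-s}$, in $L^2([0,\pi],d\theta/\pi)$, of the space

$$\{\mathbf 1_J(\theta)e^{i\hat\psi(\theta)}P(\theta):\ P\in\mathbb C[\theta],\ \deg P\le n\}.$$

This space has real dimension at most $2n+2$ and depends only on $(\eta,k,\hat\psi)$. By (1), $\mathbb R^{D+1}$ embeds isometrically in this $L^2$ space, regarded as a real Hilbert space. Orthogonal projection onto $\mathbb R^{D+1}$ fixes $p$ and increases neither dimensions nor distances. The projected spaces form $\mathcal V_s$. ∎

### D. Upper bound in Theorem 1

Write $\Pi_V$ for the orthogonal projection onto $V$. Let $\chi$ be the maximum of $\|\Pi_VZ\|$ over $K$ subspaces of dimension at most $d$. For $0<t<1$ we have $Ee^{(1-t)\chi^2/2}\le Kt^{-d/2}$, so Jensen's inequality gives

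$$E\chi^2\le\frac{2\log K+d\log(1/t)}{1-t}. \tag{13}$$

Apply this to $\mathcal V_s$, with $s$ as in Theorem 1 and $1/t=2+(\log D)/s$. Since $(1-t)^{-1}\le1+2t$ and $t\log D\le s$,

$$E\chi^2\le3\log D+Cs\log\Big(2+\frac{\log D}s\Big)\le C(m+\log D). \tag{14}$$

Put $s'=m+\lceil\log D\rceil$, and let $\chi'$ be the maximum of $\|\Pi_{V+V'}Z\|$ over $V\in\mathcal V_s$ and $V'\in\mathcal V_{s'}$. By (13) with $t=1/2$, $E\chi'^2\le C(m+\log D)$.

Given a unit vector $p\in\mathcal P$, choose $V$ and $V'$ by Theorem 2. The residual $p-\Pi_Vp$ has norm at most $1/\log D$ and is within $1/D$ of $V+V'$. Hence

$$|\langle Z,p\rangle|\le\chi+\frac{\chi'}{\log D}+\frac{\|Z\|}D .$$

Squaring and using the Cauchy–Schwarz inequality gives $G(D,m)\le E\chi^2+C(1+m)$. The upper bound follows from (14). ∎

### E. Lower bound in Theorem 1

We construct almost $D^{3/2}$ nearly orthogonal real-rooted filters. Let $n=\lfloor D/4\rfloor$ and $\Delta=\lceil\log^6D\rceil$. For multiples $j,A$ of $\Delta$ with $0\le j\le n$ and $0\le A\le\sqrt n/\log D$, put

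$$H_{j,A}(z)=z^j\Big(z+\frac A{2n}(z^2-1)\Big)^n .$$

Each has only real roots and degree at most $3n$. Their number $K$ satisfies $\log K=\frac32\log D+O(\log\log D)$. On the circle,

$$H_{j,A}(e^{i\theta})=e^{i(j+n)\theta+iA\sin\theta}g_A(\theta),\qquad g_A=\big((1+iw)e^{-iw}\big)^n,\quad w=\frac{A\sin\theta}n.$$

Direct calculation gives $1\le|g_A|^2\le e^{A^2/n}$ and $|g_A'|\le|g_A|A^2/n$, where $A^2/n\le1/\log^2D$.

Let $k\ge1$ and $d=2k+2\le\log D$. Let $B\subset\mathbb R^d$ be the set of unit polynomials of degree less than $d$ with at most $m$ non-real roots. Then $H_{j,A}b\in\mathcal P$ for all $b\in B$. Denote the normalized spherical measure of $B$ by $\mu$. If $d-1\le m$, then $\mu=1$. In all cases $\mu\ge4^{-d^2}$, by Lemma 3 and the fact that $(3/r)^d$ caps of radius $r\le1$ cover the sphere.

For $b,\tilde b\in B$, the bounds on $|g_A|$ give

$$1\le\|H_{j,A}b\|^2\le1+\frac C{\log D},\qquad\|H_{j,A}(b-\tilde b)\|\ge\|b-\tilde b\|. \tag{15}$$

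For $(j,A)\ne(j',A')$ we have

$$\langle H_{j,A}b,H_{j',A'}\tilde b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\omega(\theta)}W(\theta)\,d\theta,\qquad\omega(\theta)=(j-j')\theta+(A-A')\sin\theta,$$

where $W=g_Ab\,\overline{g_{A'}\tilde b}$ satisfies $\sup|W|+\int|W'|\le Cd$.

We use van der Corput's lemma ([13], Chapter VIII). If $|\omega^{(r)}|\ge\lambda$ on an interval, with $\omega'$ monotone when $r=1$, it bounds the integral over that interval by $C_r\lambda^{-1/r}(\sup|W|+\int|W'|)$. If $|j-j'|\ge2|A-A'|$, then $|\omega'|\ge\Delta/2$, and $\omega'$ is monotone on each half of the range. Otherwise $|A-A'|\ge\Delta$, and the range splits into five intervals on each of which $|\omega''|$ or $|\omega'''|$ is at least $\Delta/\sqrt2$. In both cases,

$$|\langle H_{j,A}b,H_{j',A'}\tilde b\rangle|\le Cd\Delta^{-1/3}\le C/\log D. \tag{16}$$

Let $Z_{j,A}$ be independent $N(0,I_d)$ vectors. By (15) and (16), the increment variances of the process $\langle Z,H_{j,A}b\rangle$ are at least $1-C/\log D$ times those of $\langle Z_{j,A},b\rangle$. By the Sudakov–Fernique inequality, a centered Gaussian process with larger increment variances has a larger expected supremum ([14], Section 7.2). Therefore

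$$\sqrt{G(D,m)}\ge\Big(1-\frac C{\log D}\Big)EY,\qquad Y=\max_{j,A}\sup_{b\in B}\langle Z_{j,A},b\rangle\ge0 .$$

If some $Z_{j,A}$ has direction in $B$ and squared length at least $x$, then $Y\ge\sqrt x$. For each index, the probability of this event is

$$\mu\,e^{-x/2}\sum_{i=0}^k\frac{(x/2)^i}{i!}\ge\mu\,e^{-x/2}\Big(\frac x{2k}\Big)^k.$$

Set

$$x=2\log\frac{K\mu}{\log D}+2k\log\frac{\log D}k .$$

For the choices of $k$ below, $2\log D\le x\le C\log D$ when $D$ is large. The probability above is then at least $(\log D)/K$, so $P(Y\ge\sqrt x)\ge1-1/D$. It follows that $G(D,m)\ge x-C$, and hence

$$G(D,m)-3\log D\ge2k\log\frac{\log D}k-2\log\frac1\mu-C\log\log D. \tag{17}$$

There are three cases.

- If $m\le\log\log D$, take $k=\lfloor\gamma\log\log D\rfloor$. Since $\log(1/\mu)\le Ck^2$, a small absolute $\gamma$ makes the right side of (17) at least $c(\log\log D)^2$.
- If $\log\log D<m\le6\log D$, take $k=\lfloor\min(m,\log D)/4\rfloor$. Then $\mu=1$. The first term on the right of (17) is at least $cs\log(2+(\log D)/s)$, which dominates $\log\log D$.
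- If $m>6\log D$, use the subspace of all polynomials of degree at most $m$. It lies in $\mathcal P$, so $G(D,m)\ge m+1\ge3\log D+m/2$.

In each case we obtain the lower bound of Theorem 1. ∎

## IV. GENERALIZATION ERROR FOR FINITE SAMPLES

The experiments in [1] show that the regular formula can be inaccurate near an overrealizable target. In a deep LCN with filters of length two, this happens at every target over an exponentially long range of sample sizes. Define

$$\nu(p_0)=\frac{\|p_0\|^2}{\varepsilon^2}=\frac{N\,E\|\mathbf f(\mathbf x;p_0)\|^2}{\sigma^2}.$$

**Theorem 3.** *Let $N\ge10D$.*

*(a) For every $p_0\in\mathcal P$, the MLE satisfies*

$$E_{gen}\le C\,\frac{\sigma^2}N\min\{D,\ m+\log(D+\nu(p_0))\}.$$

*(b) Let $\nu\ge D$. For every estimator there is a target $p_0\in\mathcal P$ with $\nu(p_0)\le\nu$ and*

$$E_{gen}\ge c\,\frac{\sigma^2}N\min\{D,\ m+\log\nu\}.$$

*Proof.* (a) The bound with $D$ follows from (2) and (3). For the other bound, write $\nu=\nu(p_0)$ and take $s=m+\lceil2\log(D+\nu)\rceil$, so that $e^s\ge D(1+\sqrt\nu)$.

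Apply Theorem 2 to $\hat p$. For some $V\in\mathcal V_s$, the distance from $v$ to $V+\mathbb Rp_0$ is at most

$$e^{-s}(\sqrt\nu+\|v\|)\le(1+\|v\|)/D .$$

Let $\chi$ be the largest norm of a projection of $Z$ onto one of the spaces $\Sigma^{1/2}(V+\mathbb Rp_0)$. By (13), $E[\chi^2\mid\Sigma]\le Cs$. With $a=\|\Sigma^{1/2}v\|$, inequality (3) gives

$$a^2\le2\chi a+\frac{2\|Z\|\lambda_{\max}^{1/2}}D\big(1+a\lambda_{\min}^{-1/2}\big).$$

Consequently

$$\|v\|^2\le\frac{a^2}{\lambda_{\min}}\le\frac C{\lambda_{\min}}\Big(\chi^2+\frac{\|Z\|^2\lambda_{\max}}{D^2\lambda_{\min}}+\frac{\|Z\|\lambda_{\max}^{1/2}}D\Big).$$

By (2) and the independence of $Z$ and $\Sigma$, the expectation is at most $Cs$.

(b) In terms of $p_0/\varepsilon$, the Fisher information matrix of the sample is $E\Sigma=I$. Suppose that the allowed values of $p_0/\varepsilon$ contain a ball of radius $r$ in a coordinate subspace of dimension $d$. On the inscribed cube, of half-side $r/\sqrt d$, use a product of squared cosine priors. Each factor has Fisher information $\pi^2d/r^2$. The van Trees inequality ([15]) bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of the sample and prior informations. Thus

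$$\sup_{p_0}\frac N{\sigma^2}E_{gen}\ge\frac d{1+\pi^2d/r^2}. \tag{18}$$

The polynomials of degree at most $m$ give a ball with $d=m+1$ and $r^2=\nu\ge d/2$. Next put $k=\min\{D,\lfloor(\log\nu)/4\rfloor\}$, and scale the ball of Lemma 3 by $\sqrt\nu/2$. This gives $d=k+1$ and

$$r^2=\frac{\nu}{4\cdot16^k}\ge\frac14\Big(\frac{e^4}{16}\Big)^k\ge\frac d4 .$$

Applying (18) to both balls proves the claim. ∎

For $\nu\ge D$, the MLE is therefore minimax up to a constant factor over the targets with $\nu(p_0)\le\nu$. For $m=0$ and $N\ge10D$, part (a) shows that its error can reach half of the value (4) only if $\nu(p_0)\ge e^{cD}-D$. This applies to regular targets as well.

## V. CONCLUDING REMARKS

The excess error at overrealizable targets found in [1] depends on the architecture, even when all units are linear. In the LCNs considered here, the error at zero has the order of $m+\log D$, whereas the effective number of parameters is $D+1$. The non-real roots allowed by the architecture contribute linearly, and all the remaining real roots together add only a logarithm.

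Our results concern the global MLE, one channel, stride one and white Gaussian inputs. We have not optimized the absolute constants, and we make no claim about steepest descent. It remains to determine whether $(G(D,0)-3\log D)/(\log\log D)^2$ converges, and to treat networks with several channels.
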